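# The Limits of Stability: Learning Dynamics of Strategic Publishers Who Own Several Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Madmon, Pipano, Reinman and Tennenholtz showed that better response dynamics of strategic publishers converge under a linear ranking function. That function gives none of the $n$ documents more than $2/n$ of the exposure. We show that this weakness is unavoidable, up to a constant factor, once a single publisher owns two documents.

We consider anonymous ranking functions that depend only on relevance scores and are continuous in each score at its two extreme values. For every ownership structure with at least two publishers, one of whom owns several documents, we determine the functions under which the dynamics converge in all games. If nobody owns a majority of the documents, these are exactly the *pairwise* ranking functions. Otherwise, they are exactly the linear functions of a transformed relevance score.

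Consequently, no document ever receives more than $9/n$ of the exposure, or $5/n$ if more relevant documents never receive less. Without a majority owner, both constants are asymptotically optimal. Finally, if every publisher owns two documents and ignores gains of at most $\varepsilon\le1$, the largest exposure compatible with convergence is $\Theta(1/n+\sqrt\varepsilon)$.

## 1 Introduction

A search engine divides its users' attention among documents whose authors want more of it. The authors, or publishers, respond to the ranking by editing their content, and then respond to each other's edits. Whether this process ever ends depends on the ranking function.

Madmon et al. [13] study this question in a model where publishers pay for moving away from their initial documents. They ask for a strong form of stability: every sequence of profitable edits should converge. The **probability ranking principle (PRP)** [18] fails this test, and so can softmax ranking. Their **linear ranking function** passes it, but its slope is at most $1/n$. Even the only relevant document in the corpus is then ranked first with probability at most $2/n$. They identify the small slope as a shortcoming, which raises the question of how much better a stable function can do.

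If each document has its own publisher, it can do far better. A small variant of the Shapley mediator [3] is stable and gives the only relevant document all of the exposure (Observation 1). However, one publisher often controls several pages, and a ranking function that is oblivious to identities, as in [13], does not know which. We show that a single such publisher changes the answer.

Our ranking functions are anonymous, depend only on relevance, and satisfy a continuity condition at the extreme scores. We call one stable for an ownership structure if the dynamics converge in all games with that structure. We introduce the **pairwise ranking functions**, in which a document's score has one term for itself and one for each other document. The **generalized linear** functions are those without the pair terms. Our main results are summarized below (Theorems 1, 2 and 4).

| Ownership | Stable ranking functions | Largest possible exposure |
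|---|---|---|
| One document per publisher | Include a variant of the Shapley mediator | $1$ |
| Someone owns at least two, nobody more than $n/2$ | Exactly the pairwise functions | Between $(3-4/n)^2/n$ and $9/n$ |
| Someone owns more than $n/2$, but not all | Exactly the generalized linear functions | $2/n$ |

Thus, under common ownership, the largest exposure of the linear ranking function can be improved by a factor of at most $9/2$, and not at all against a majority owner. The cap holds at every profile, so it also limits the users' welfare in equilibrium (Corollary 1).

We exclude the other ranking functions by constructing cycles, which is stronger than showing that they lack a potential. In general our cycles need a large cost factor. For analytic functions such as softmax, with the squared Euclidean distance in dimension at least two, they exist for every cost factor, provided no initial document equals the information need (Theorem 3). We also ask whether it helps that publishers ignore gains of at most $\varepsilon$. When everyone owns two documents, this raises the cap only to $\Theta(1/n+\sqrt\varepsilon)$ (Theorem 5).

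**Paper organization.** §2 discusses earlier work, §3 fixes terminology, and §4 adds ownership to the publishers' game. §5 characterizes the stable ranking functions, and §6 derives the limits on exposure and welfare. §7 concludes. The Appendix proves the auxiliary lemmas.

## 2 Related Work

Our work belongs to the game-theoretic study of competitive search [2, 12], and our model extends that of Madmon et al. [13]. They prove that non-uniform proportional ranking functions do not induce exact potential games. They also prove that a ranking function that is a differentiable function of their linear relative relevance must be linear. Both results concern particular families. Later work studies no-regret dynamics [14], generative search [5] and diversified results [17], with one document per publisher.

Ben-Porat and Tennenholtz [3] introduced the Shapley mediator, which displays a uniformly chosen item among those passing a random threshold. Our constructions borrow this device. They also allow a provider to offer several items, but she submits them as one set, so ownership is visible to the mediator. Yao et al. [20] obtain stability by designing rewards, whereas our designer can only divide exposure.

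The closest result we know concerns congestion games. Fotakis et al. [7] showed that linear costs preserve a potential when players form coalitions. Kuniavsky and Smorodinsky [11] proved a converse for simple congestion games: if there is a coalition of size one and a coalition of size two, an exact potential requires linear costs. Our characterization concerns convergence itself, covers every nontrivial partition, and assumes no congestion structure. It yields a nonlinear class of functions and a transition at majority ownership. Characterizations in a similar spirit are known for weighted congestion games [10] and cost sharing [8].

Several of our tools have precedents. Ewerhart [6] uses semipositivity of a matrix of cross-derivatives to obtain necessary conditions for ordinal potentials in smooth games. Our Lemma 1 uses a related duality without smoothness. Lemma 3 splits payoffs into interaction terms, as in [19]. The exposure bound uses the symmetrization step of the polynomial method [1, 15], and the construction in Theorem 5 is a near-potential game in the spirit of [4].

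## 3 Preliminaries

Consider a game with finitely many players and bounded utilities.

**Definition 1.** A unilateral deviation is an **$\varepsilon$-better response** if it raises the deviator's utility by more than $\varepsilon$. A profile with no such deviation is an **$\varepsilon$-pure Nash equilibrium ($\varepsilon$-PNE)**, or a PNE when $\varepsilon=0$. An **$\varepsilon$-better response dynamics** applies arbitrary $\varepsilon$-better responses, one at a time, as long as one exists. It **converges** if it stops after finitely many steps.

A **potential** [16] is a function whose change under each unilateral deviation equals the change in the deviator's utility. A bounded potential implies convergence for every $\varepsilon>0$.

We write $\Delta^n$ for the probability simplex. We use **Gordan's theorem**: a linear subspace of $\mathbb R^n$ either contains a vector with all entries strictly positive, or is orthogonal to some vector in $\Delta^n$.

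For a function $F$ of $q=(q_1,\dots,q_n)$ and indices $i\ne j$, its **mixed difference** is
$$D_{ij}F=F(q_i',q_j')-F(q_i',q_j)-F(q_i,q_j')+F(q_i,q_j),$$
with the other coordinates held fixed. An identity between mixed differences *holds on* a product set if it holds for all choices of $q,q_i',q_j'$ from that set.

## 4 The Model

There are $n\ge3$ documents, indexed by $N=\{1,\dots,n\}$. As in [13], document $i$ is a point $x_i\in[0,1]^k$ with initial position $x_0^i$, and $x^*\in[0,1]^k$ is the information need. Distances are measured by a continuous semi-metric $d\le1$. The **relevance** of document $i$ is $q_i=1-d(x_i,x^*)$. Its **cost** is $\lambda d(x_i,x_0^i)$, where $\lambda>0$ is the cost factor.

**Definition 2.** A **ranking function** is a map $r:[0,1]^n\to\Delta^n$ from relevance vectors to exposures that is

- *anonymous*: permuting $q$ permutes $r(q)$ in the same way;
- *regular*: for every $i$ and $q_{-i}$, the map $q_i\mapsto r(q)$ is continuous at $0$ and at $1$.

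It is **monotone** if $q_i\ge q_j$ implies $r_i(q)\ge r_j(q)$.

Regularity allows jumps at interior scores, and we use it only to pass from $(0,1)^n$ to the closed cube. Without it, the formulas of Theorem 2 and the upper bounds of Theorems 4 and 5 still hold on $(0,1)^n$. In that form they also cover the PRP, which is not regular.

**Definition 3.** An **ownership structure** is a partition $\mathcal P$ of $N$, whose blocks are the publishers. It is **nontrivial** if it has at least two blocks and some block has at least two documents. In the **publishers' game**, publisher $S\in\mathcal P$ chooses $(x_i)_{i\in S}$ and receives
$$u_S(x)=r_S(q)-\lambda\sum_{i\in S}d(x_i,x_0^i),\qquad\text{where } r_S=\sum_{i\in S}r_i .$$

The partition into singletons gives the game of [13]. We write $S(i)$ for the owner of document $i$. The **publishers' welfare** is $\mathcal U(x)=\sum_Su_S(x)$, and the **users' welfare** is $\mathcal V(x)=\sum_iq_i\,r_i(q)$.

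**Definition 4.** A ranking function is **$(\mathcal P,\varepsilon)$-stable** if every $\varepsilon$-better response dynamics converges in every publishers' game with ownership $\mathcal P$. It is **$\mathcal P$-stable** if this holds for all $\varepsilon>0$.

An **improvement cycle** is a finite closed sequence of profiles in which each step changes one document and strictly benefits its owner. Such a cycle rules out $\mathcal P$-stability.

**Example 1 (Running example).** Let $k=1$, $d(x,y)=(x-y)^2$, $x^*=0$ and $\lambda=10$. The first three initial documents are $0$, $0.2$ and $0.3$, and all others are $1$. We will compare separate ownership with the structure in which documents 1 and 2 share an owner and all other owners are distinct.

## 5 Ranking Functions and Learning Dynamics

We first present a family of ranking functions that supplies all our examples. We then identify the stable functions under common ownership.

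### 5.1 The Threshold Ranking Functions

**Definition 5.** Let $c:\{0,\dots,n\}\to\mathbb R$ satisfy $-\frac1{n-m}\le c(m)\le\frac1m$ for $0<m<n$. Given $\tau\in(0,1)$, say that document $i$ *passes* if $q_i\ge\tau$. Let $z_i\in\{0,1\}$ indicate this event, and let $m=\sum_iz_i$. The **threshold ranking function** is
$$r_i^{c,\tau}(q)=\frac1n+c(m)\Big(z_i-\frac mn\Big).$$
We write $r^c$ for its average over a uniformly distributed $\tau$.

The bounds on $c$ say exactly that all exposures are nonnegative. The function $r^c$ is continuous, and it is monotone if $c\ge0$. The choice $c\equiv\frac1{n-1}$ gives the steepest linear ranking function of [13].

The choice $c(m)=1/m$ divides the exposure equally among the passing documents, or among all documents if none passes. This is the Shapley mediator [3], with a uniform choice in place of displaying nothing. At $q=(1,0,\dots,0)$ it gives document 1 all of the exposure.

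**Observation 1.** *If every publisher owns one document, then every $r^{c,\tau}$ and every $r^c$ is stable.*

*Proof.* When a document starts passing while $m$ others pass, its exposure changes by an amount $g_m$ that depends only on $m$. Hence $g_0+\dots+g_{m-1}$ minus the total cost, with $m$ the current number of passing documents, is a bounded potential. Averaging over $\tau$ handles $r^c$. ∎

**Example 2.** Take Example 1 with $c(m)=1/m$ and $\tau=0.99$, so that document $i$ passes when $x_i\le0.1$. Under separate ownership the dynamics converge, by Observation 1.

Now let documents 1 and 2 share an owner. In any PNE, document 1 stays at $0$ and documents $4,\dots,n$ do not pass. Each of documents 2 and 3 either stays in place or moves to $0.1$. The utilities of the two relevant publishers are:

| | $x_3=0.3$ | $x_3=0.1$ |
|---|---|---|
| $x_2=0.2$ | $1,\ 0$ | $\frac12,\ \frac1{10}$ |
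| $x_2=0.1$ | $\frac9{10},\ 0$ | $\frac{17}{30},\ -\frac1{15}$ |

Starting from the initial documents, best responses run clockwise around this table. The game has no PNE.

### 5.2 The Pairwise Ranking Functions

In Example 2, the owner of document 2 cares about the exposure it takes from document 1. Stability survives when such effects have a simple form.

**Definition 6.** A ranking function is **pairwise** if there are a bounded $f:[0,1]\to\mathbb R$ and a bounded symmetric $w:[0,1]^2\to\mathbb R$ such that
$$r_i(q)=\frac1n+\sigma_i(q)-\frac1n\sum_{j\in N}\sigma_j(q),\qquad \sigma_i(q)=f(q_i)+\sum_{j\ne i}w(q_i,q_j).\tag{1}$$
It is **generalized linear** if one can take $w\equiv0$.

The linear ranking function of [13] with slope $a$ has $f(q)=\frac{an}{n-1}q$ and $w\equiv0$. If $c(m)=c_0+c_1m$, then $c(m)z_i=(c_0+c_1)z_i+c_1\sum_{j\ne i}z_iz_j$. So for affine $c$ the function $r^c$ is pairwise, with $f(q)=(c_0+c_1)q$ and $w(q,q')=c_1\min\{q,q'\}$.

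**Theorem 1.** *Generalized linear ranking functions are $\mathcal P$-stable for every $\mathcal P$. Pairwise ranking functions are $\mathcal P$-stable whenever no publisher owns more than $n/2$ documents.*

*Proof.* Let $W$ be the sum of $w(q_i,q_j)$ over unordered pairs of documents with different owners. By (1), a pair with exactly one member in $S$ enters $r_S$ with coefficient $\kappa_S=1-2|S|/n$. Every other term depends only on $x_S$ or only on $x_{-S}$. Therefore
$$u_S(x)=\kappa_SW(x)+A_S(x_S)+B_S(x_{-S})$$
for bounded functions $A_S$ and $B_S$.

If $W\equiv0$ or $\kappa_S=0$, each move of $S$ raises $A_S$ by more than $\varepsilon$. Nobody else affects $A_S$, so $S$ moves finitely often. This proves the first claim.

For the second claim, wait until the publishers with $\kappa_S=0$ have made their last moves. All others have $0<\kappa_S<1$. Each remaining move raises the bounded function $W+\sum_{S:\kappa_S>0}A_S/\kappa_S$ by more than $\varepsilon$, so only finitely many remain. ∎

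### 5.3 No Other Ranking Function Is Stable

The converse needs only one family of games. The **test game** with cost factor $\lambda$ has $k=2$, $d(x,y)=\frac12\|x-y\|_2^2$, $x^*=(0,0)$, and $x_0^i=(1,0)$ for all $i$.

**Theorem 2.** *Let $\mathcal P$ be nontrivial. Every $\mathcal P$-stable ranking function is pairwise, and it is generalized linear if some publisher owns more than $n/2$ documents. If $r$ does not have this form, then the test game has an improvement cycle for all sufficiently large $\lambda$.*

*Proof.* Say that $y\in\Delta^n$ **balances** $r$ on a product set $Q\subseteq[0,1]^n$ if
$$y_i\,D_{ij}r_{S(i)}=y_j\,D_{ij}r_{S(j)}\quad\text{on }Q,\text{ for all }i\ne j.\tag{2}$$
We use three lemmas, proved in Appendix A. The first turns a failure of balance into a cycle, provided that documents of equal relevance are available at a range of costs.

**Lemma 1.** *Let $Q=\prod_iI_i\subseteq[0,1]^n$ be nonempty, and suppose that each $r_S$ varies by at most $\eta>0$ on $Q$. For each $i$, let $Y_i\subseteq[0,1]^k$ and $C_i\in\mathbb R$ have the following property: for every $q_i\in I_i$ and every $e\in[-(2n+9)\eta,0]$, some $x_i\in Y_i$ has relevance $q_i$ and cost $C_i+e$. Then $\prod_iY_i$ contains an improvement cycle, or some $y\in\Delta^n$ balances $r$ on $Q$.*

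The second provides such a range in the test game.

**Lemma 2.** *Fix $\delta\in(0,\frac12)$ and $B>0$. For all sufficiently large $\lambda$, every $q\in[\delta,1-\delta]$ and every $e\in[-B,B]$, the test game has a document of relevance $q$ and cost $\lambda/2+e$.*

The third solves (2) under anonymity.

**Lemma 3.** *Let $\mathcal P$ be nontrivial, and suppose that some $y\in\Delta^n$ balances $r$ on $(0,1)^n$. Then $r$ is pairwise. If some publisher owns more than $n/2$ documents, then $r$ is generalized linear.*

Suppose that $r$ does not have the stated form. The sets
$$K_\delta=\{y\in\Delta^n: y\text{ balances }r\text{ on }[\delta,1-\delta]^n\}$$
are compact and shrink as $\delta\downarrow0$. By Lemma 3 their intersection is empty, so some $K_\delta$ is empty. Apply Lemma 1 with $Q=[\delta,1-\delta]^n$, $\eta=1$, $Y_i=[0,1]^2$ and $C_i=\lambda/2$. By Lemma 2 its hypothesis holds for all large $\lambda$, and we obtain an improvement cycle. ∎

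For analytic ranking functions, neither the test game nor a large cost factor is needed.

**Theorem 3.** *Let $\mathcal P$ be nontrivial, and let $r$ be real analytic on $(0,1)^n$ and not of the form required by Theorem 2. Consider any game with $k\ge2$, $d(x,y)=\frac1k\|x-y\|_2^2$, any $\lambda>0$, and $x_0^i\ne x^*$ for all $i$. Every nonempty open set of profiles contains an improvement cycle.*

*Proof.* Choose a profile $x$ in the open set such that each $x_i$ is interior to the cube and lies off the line through $x^*$ and $x_0^i$. Choose neighborhoods $Y_i$ of $x_i$ whose product lies in the open set.

At $x_i$, the gradients of relevance and cost are linearly independent. Hence the (relevance, cost) pairs attained in $Y_i$ include a rectangle $I_i\times[C_i-B,C_i]$, where $I_i\subseteq(0,1)$ is an open interval and $B>0$ is common to all $i$. Shrink the intervals until each $r_S$ varies by at most $B/(2n+9)$ on $\prod_iI_i$.

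If there were no cycle, Lemma 1 would give a $y$ satisfying (2) on this box. By analyticity, (2) would hold on all of $(0,1)^n$, contradicting Lemma 3. ∎

Theorem 3 applies to the softmax function $r_i=e^{\beta q_i}/\sum_je^{\beta q_j}$ for every $\beta>0$. For $n\ge4$, the derivative $\partial_2\partial_3\partial_4r_1=-6\beta^3r_1r_2r_3r_4$ is nonzero, so softmax is not pairwise. For $n=3$, every nontrivial structure has a majority owner, and $\partial_2\partial_3r_1=2\beta^2r_1r_2r_3\ne0$ shows that softmax is not generalized linear.

## 6 Exposure and Welfare

### 6.1 The Largest Exposure of a Stable Ranking Function

We now measure how much the pair terms can add to the linear ranking function.

**Theorem 4.** *Let $\mathcal P$ be nontrivial and let $r$ be $\mathcal P$-stable. For every $q$ and every $i$:*

1. *$r_i(q)\le9/n$;*
2. *$r_i(q)\le5/n$ if $r$ is monotone;*
3. *$r_i(q)\le2/n$ if some publisher owns more than $n/2$ documents.*

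*The linear ranking function attains the third bound. If nobody owns more than $n/2$ documents, there is a continuous $\mathcal P$-stable function with*
$$r_1(1,0,\dots,0)=\frac{(3-4/n)^2}{n},$$
*and a continuous monotone one with*
$$r_1(1,0,\dots,0)=\frac{1+4(1-1/n)^2}{n}.$$

*Proof.* By Theorem 2, $r$ is pairwise. Fix $q$ and consider document 1. Independently for each $j\ne1$, replace $q_j$ by $q_1$ with probability $t$. Let $A(t)$ be the expected exposure of document 1, so that $A(0)=r_1(q)$ and $A(1)=1/n$.

Each term of (1) involves at most two documents, so $A$ is a polynomial of degree at most two. We may therefore write
$$nA(t)=1+(1-t)h(t)$$
with $h$ affine. Document 1 has the same exposure as each of its copies, which gives
$$0\le A(t)\le\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,t)}=\frac{1-(1-t)^n}{nt}\le\frac1{nt}.$$
Thus $-\frac1{1-t}\le h(t)\le\frac1t$ for $0<t<1$. It follows that
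$$h(0)=\tfrac32h(\tfrac14)-\tfrac12h(\tfrac34)\le6+2=8,$$
which proves the first bound.

If $r$ is monotone, it suffices to treat the case where document 1 is a most relevant document. It remains one after the replacements, so $A(t)\ge1/n$ and $h\ge0$ on $[0,1]$. Then $h(0)=2h(\frac12)-h(1)\le4$.

If there is a majority owner, then $r$ is generalized linear, so $h$ is constant. The bound $h\le1/t$ then gives $h\le1$. The linear function with slope $1/n$ attains $2/n$ at $(1,0,\dots,0)$.

For the constructions, we use $r^c$ with the following affine functions $c$, where $t=m/n$.

| $c(m)$ | Exposure of a passing document | Exposure of any other document |
|---|---|---|
| $\frac8n(1-2t)$ | $(3-4t)^2/n$ | $(1-4t)^2/n$ |
| $\frac4n(1-t)$ | $\big(1+4(1-t)^2\big)/n$ | $(1-2t)^2/n$ |

All exposures are nonnegative, and the second function is monotone. Both functions are pairwise, hence stable by Theorem 1. At $(1,0,\dots,0)$ we have $m=1$ for every threshold, which gives the stated values. ∎

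The first row of the table is also the measurement distribution after one iteration of Grover's search algorithm [9].

Theorem 4 restricts the publisher-user trade-off observed in [13], because even large sacrifices by the publishers buy little relevance.

**Corollary 1.** *Let $\mathcal P$ be nontrivial, let $r$ be $\mathcal P$-stable, and let $d(x,y)=\frac1k\|x-y\|_2^2$. Let $\bar q_0$ be the mean relevance of the initial documents. At every profile $x$,*
$$\mathcal V(x)\le9\bar q_0+6\sqrt{\frac{1-\mathcal U(x)}{\lambda n}}.$$
*In particular, every PNE satisfies $\mathcal V(x)\le9\bar q_0+6/\sqrt{\lambda n}$.*

*Proof.* Write $d_i=d(x_i,x_0^i)$, and let $q_i^0$ be the initial relevance of document $i$. Since $\sqrt d$ is a metric bounded by $1$, we have $q_i\le q_i^0+2\sqrt{d_i}$. Jensen's inequality and Theorem 4 give
$$\mathcal V(x)\le\sum_ir_iq_i^0+2\Big(\sum_ir_id_i\Big)^{1/2}\le9\bar q_0+2\Big(\frac9n\sum_id_i\Big)^{1/2}.$$
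Now use $\lambda\sum_id_i=1-\mathcal U(x)$. At a PNE we have $\mathcal U(x)\ge0$, since each publisher can return to her initial documents. ∎

For instance, let $k=1$, $\lambda\ge1$, $x^*=x_0^1=0$, and $x_0^i=1$ for $i>1$. Under the PRP, the initial profile is a PNE with users' welfare $1$. Under a $\mathcal P$-stable function with $\mathcal P$ nontrivial, every PNE has users' welfare at most $9/n+6/\sqrt{\lambda n}$.

### 6.2 The Effect of the Tolerance

The cycles of Theorem 2 might offer only tiny gains, which publishers would ignore. We therefore fix $\varepsilon$ and ask how much exposure this tolerance permits.

**Theorem 5.** *Let $n\ge4$ be even, let $\mathcal P$ consist of $n/2$ pairs, and let $0<\varepsilon\le1$. Every $(\mathcal P,\varepsilon)$-stable ranking function satisfies*
$$r_i(q)\le\frac{10}{n-3}+15\sqrt\varepsilon\qquad\text{for all }q\text{ and }i.$$
*Conversely, some continuous monotone $(\mathcal P,\varepsilon)$-stable function has $r_1(1,0,\dots,0)\ge\frac1n+\frac14\sqrt\varepsilon$.*

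*Proof.* A **walk** is a sequence of relevance vectors in which each step, called an *edit*, is assigned to one document and changes no other coordinate. The **gain** of an edit of document $i$ is the change in $r_{S(i)}$. We use the following lemma, proved in Appendix A.

**Lemma 4.** *If $\mathcal P$ consists of pairs and $r$ is $(\mathcal P,\varepsilon)$-stable, then every closed walk in $(0,1)^n$ with $L$ edits has total gain at most $\varepsilon L$.*

*The upper bound.* By anonymity and regularity, it suffices to bound $r_1(q)$ for $q\in(0,1)^n$. Let the pairs be $\{2j-1,2j\}$. Assign the values $q_2,\dots,q_n$ to documents $2,\dots,n$ in uniformly random order. A document is *off* when it has its assigned value, and switching it *on* gives it relevance $q_1$. Document 1 is always on.

Fix a set of $m<n$ documents that are on. By anonymity, each of them has an expected exposure $a_m$, and each other document has an expected exposure $b_m$, where both depend only on $m$. Put $c_m=a_m-b_m$. Since $ma_m+(n-m)b_m=1$,
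$$-\frac1{n-m}\le c_m\le\frac1m,\qquad r_1(q)=a_1=\frac1n+\Big(1-\frac1n\Big)c_1.\tag{3}$$

Suppose that $m$ documents are on and we switch on one more. If the other document in its pair is off, the expected gain is $g_m=a_{m+1}+b_{m+1}-2b_m$. If the other document is on, the expected gain is
$$2a_{m+1}-a_m-b_m=g_m+(c_{m+1}-c_m).$$

Let $M\ge1$ be an integer with $6M+2\le n$. Let $U\subseteq\{1,\dots,4M\}$ have $M$ elements, no two of them consecutive. We define a walk with $4M$ edits, starting with only document 1 on. At step $m$, switch on the first even document that is off if $m\in U$, and the first odd document that is off otherwise.

The $j$-th element of $U$ is at least $2j-1$, so document $2j-1$ is always switched on before document $2j$. The walk ends with the first $3M+1\le n/2$ odd documents and the first $M$ even documents on, whatever $U$ is. Its expected total gain is
$$\sum_{m=1}^{4M}g_m+\sum_{m\in U}(c_{m+1}-c_m).$$

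Follow the walk of one such set $U'$, and return along the walk of another such set $U$. Applying Lemma 4 for each random order and taking expectations gives
$$\sum_{m\in U'}(c_{m+1}-c_m)-\sum_{m\in U}(c_{m+1}-c_m)\le8M\varepsilon .$$
Take $U$ to be first the odd and then the even numbers in $\{1,\dots,2M\}$, with $U'=U+2M$ in both cases. When we add the two inequalities, the sums telescope:
$$(c_{4M+1}-c_{2M+1})-(c_{2M+1}-c_1)\le16M\varepsilon .$$
By (3) and $n-4M-1\ge2M+1$, we obtain
$$c_1\le\frac3{2M+1}+16M\varepsilon .$$
This also holds for $M=0$, since $c_1\le1$.

Choose $M=\min\{\lfloor(n-2)/6\rfloor,\lfloor1/(3\sqrt\varepsilon)\rfloor\}$. As $n$ is even, $\frac3{2M+1}\le\max\{\frac9{n-3},9\sqrt\varepsilon\}$. Also $16M\varepsilon\le6\sqrt\varepsilon$. The upper bound now follows from (3).

*The construction.* Use $r^c$ with $c(m)=1/(m+K)$ and $K=\sqrt{2/\varepsilon}$. Then $|c(m+1)-c(m)|\le\varepsilon/2$ for all $m$.

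Fix a threshold. When $m$ documents pass, a publisher who owns $s$ of them has exposure $F(s,m)=\frac2n+c(m)(s-\frac{2m}n)$. Define
$$\Psi(m)=\sum_{j=0}^{m-1}\big(F(1,j+1)-F(0,j)\big).$$
If $j$ documents of other publishers pass, then $F(s,j+s)-\Psi(j+s)$ takes the same value at $s=0$ and $s=1$. At $s=2$ it differs from this value by $c(j+2)-c(j+1)$. So under any deviation, the change in the deviator's exposure is within $\varepsilon/2$ of the change in $\Psi$.

Average $\Psi$ over the threshold and subtract the total cost. The resulting bounded function rises by more than $\varepsilon/2$ at every $\varepsilon$-better response, so the dynamics converge. Finally,
$$r_1(1,0,\dots,0)=\frac1n+\frac{1-1/n}{1+K}\ge\frac1n+\frac{\sqrt\varepsilon}4,$$
because $n\ge4$ and $1+K\le3/\sqrt\varepsilon$. ∎

## 7 Discussion

We characterized the anonymous, regular, relevance-based ranking functions that are stable under common ownership. The linear ranking function of [13] is close to the best of them. No stable function gives any document more than $9/2$ times the linear function's largest exposure, and no monotone stable function gives more than $5/2$ times.

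**The value of knowing the owners.** A search engine that observes ownership can represent each publisher by her most relevant document and apply a threshold function to these representatives. The proof of Observation 1 then gives a potential, and the only relevant document can again receive all of the exposure. Information about ownership is therefore worth a factor of order $n$ in the largest stable exposure.

**Limitations and future work.** We do not cover ranking functions that use features of the embeddings other than relevance. Stability is required in all games, so a non-analytic function tailored to one known $\lambda$ may escape our bounds.

Our general cycles may use documents that are needlessly costly, and they need not be reachable from the initial documents. They refute the guarantee sought in [13], which concerns all better responses. Although Example 2 has no PNE at all, our theorems make no claim about best response dynamics, no-regret dynamics or the existence of equilibria. Determining the largest exposure under these weaker requirements is a natural next step.

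Finally, Theorem 5 treats only ownership by pairs, and its constants do not match.

## A Omitted Proofs of the Auxiliary Lemmas

Walks, edits and gains are as defined in the proof of Theorem 5. An edit may leave the relevance vector unchanged.

**Proof of Lemma 1.** Fix $o\in Q$. For $i\ne j$, $q\in Q$, $q_i'\in I_i$ and $q_j'\in I_j$, define a closed walk, called a *loop*, in three parts:

1. Go from $o$ to $q$, editing each document once.
2. Change $q_i$ to $q_i'$, change $q_j$ to $q_j'$, restore $q_i$, and restore $q_j$.
3. Retrace the first part back to $o$.

A loop edits each document at most four times. Its *gain vector* records the total gain of the edits of each document. The first and third parts cancel, so this vector has entry $-D_{ij}r_{S(i)}$ at $i$, entry $D_{ij}r_{S(j)}$ at $j$, and zeros elsewhere. Its entries are at most $2\eta$ in absolute value. The reverse of a loop is a loop with the opposite gain vector.

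Let $\Lambda$ be the span of these vectors. A vector $y\in\Delta^n$ orthogonal to $\Lambda$ balances $r$ on $Q$. If there is none, Gordan's theorem gives a strictly positive vector in $\Lambda$. Expand it in a basis of gain vectors, perturb the coefficients to rationals, clear denominators, and reverse loops where necessary. We obtain $p\le n$ loops, with gain vectors $g^1,\dots,g^p$, and positive integers $N_1,\dots,N_p$ such that
$$G=\sum_{l=1}^pN_l\,g^l$$
is strictly positive.

Run loop $l$ at each time in $\frac1{N_l}\mathbb Z$, breaking ties by index. This gives a two-sided periodic walk in which document $i$ has total gain $G_i>0$ per period.

We bound the loss over any stretch of this walk. A block of consecutive complete loops, running from time $t$ to time $t'$, contains $(t'-t)N_l$ copies of loop $l$, up to an error of at most one. The gain of document $i$ in the block is therefore at least $(t'-t)G_i-2n\eta\ge-2n\eta$. An arbitrary stretch has at most two further incomplete loops, each contributing at least $-4\eta$. So the gain of document $i$ over any stretch is at least $-(2n+8)\eta$.

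Fix $i$. Let $(\gamma_t)_{t\in\mathbb Z}$ be the gains of its successive edits, of which there are $L$ per period. Choose $\zeta>0$ with $\zeta L\le\min\{G_i,\eta\}$. Every sum of consecutive terms $\gamma_t-\zeta$ is at least $-(2n+9)\eta$. Indeed, whole periods contribute a nonnegative amount, and fewer than $L$ terms remain after they are removed. Define
$$e_t=\inf_{s\le t}\ \sum_{u=s+1}^t(\gamma_u-\zeta),$$
where the empty sum is zero. This sequence is periodic, lies in $[-(2n+9)\eta,0]$, and satisfies $e_t\le e_{t-1}+\gamma_t-\zeta$.

At its $t$-th edit, move document $i$ to a point of $Y_i$ with the prescribed relevance and cost $C_i+e_t$, using the same points in every period. Its owner's utility changes by $\gamma_t-(e_t-e_{t-1})\ge\zeta>0$. Doing this for every document turns one period into an improvement cycle. ∎

**Proof of Lemma 2.** Put $s=e/\lambda$, and consider the point
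$$x=\Big(1-q-s,\ \sqrt{2(1-q)-(1-q-s)^2}\Big).$$
It satisfies $\frac12\|x\|_2^2=1-q$ and $\frac12\|x-(1,0)\|_2^2=\frac12+s$, so it has the required relevance and cost.

At $s=0$ the point is $(1-q,\sqrt{1-q^2})$, which ranges over a compact subset of $(0,1)^2$ as $q$ ranges over $[\delta,1-\delta]$. Hence $x$ is well defined and lies in the square whenever $|s|$ is small enough, uniformly in $q$. ∎

**Proof of Lemma 3.** Let $S$ be a largest block, so that $2\le|S|<n$. Since $y\ne0$, there are $i\in S$ and $j\notin S$ with $y_i+y_j>0$. Put $S'=S(j)$ and
$$\theta=y_i\mathbf 1_S-y_j\mathbf 1_{S'}\in\mathbb R^n .$$
By (2), $D_{ij}\langle\theta,r\rangle=0$ on $(0,1)^n$.

For $U\subseteq N$, let $q^U$ agree with $q$ on $U$ and equal $\frac12$ elsewhere. For $T\subseteq N$, define
$$v^T(q)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,r(q^U)\in\mathbb R^n .$$
This vector depends only on the coordinates of $q$ in $T$. Möbius inversion gives $r=\sum_Tv^T$, and anonymity gives $v^\emptyset=\frac1n\mathbf 1$. For $T\ne\emptyset$, the entries of $v^T$ sum to zero, and its entries outside $T$ are equal by anonymity.

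Fix $q\in(0,1)^n$ and $T$ with $|T|\ge2$, and write $v=v^T(q)$. If $i,j\in T$, then $\langle\theta,v\rangle$ is a signed sum of mixed differences $D_{ij}\langle\theta,r\rangle$, so it vanishes. For general $T$, relabeling the documents and using anonymity gives
$$\sum_{l\in N}\theta_l\,v_{\rho(l)}=0\qquad\text{for every permutation }\rho\text{ with }\rho(i),\rho(j)\in T.\tag{4}$$

*Step 1: $v$ is constant on $T$.* Exchanging the values $\rho(i)$ and $\rho(j)$ in (4) gives $(y_i+y_j)(v_{\rho(i)}-v_{\rho(j)})=0$. So all entries of $v$ in $T$ are equal. Since the entries sum to zero,
$$v=\omega\Big(\mathbf 1_T-\frac{|T|}n\mathbf 1\Big)\tag{5}$$
for some scalar $\omega$. In particular, $v=0$ if $T=N$.

*Step 2: $v=0$ if $3\le|T|<n$.* Suppose that $\omega\ne0$. For distinct $l,l'\notin\{i,j\}$, choose $\rho$ that maps $i,j,l$ into $T$ and $l'$ outside $T$. Exchanging $\rho(l)$ and $\rho(l')$ in (4) gives $\theta_l=\theta_{l'}$.

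Thus $\theta$ is constant outside $\{i,j\}$. The constant is $y_i$, because $S$ contains a document other than $i$. Hence $\theta=y_i\mathbf 1-(y_i+y_j)\mathbf 1_{\{j\}}$. The left side of (4) then equals $-(y_i+y_j)\,\omega\,(1-|T|/n)$, which is nonzero. This is a contradiction.

*Step 3: $v=0$ if $|T|=2$ and $|S|>n/2$.* For $|T|=2$, equations (4) and (5) give
$$\omega\Big[y_i\Big(1-\frac{2|S|}n\Big)-y_j\Big(1-\frac{2|S'|}n\Big)\Big]=0 .$$
If $|S|>n/2$, then $|S'|<n/2$ and the bracket is strictly negative. So $\omega=0$.

*Step 4: assembling $r$.* For $|T|=1$, the form (5) holds automatically. Define
$$f(q_1)=\frac n{n-1}\,v_1^{\{1\}}(q),\qquad w(q_1,q_2)=\frac n{n-2}\,v_1^{\{1,2\}}(q).$$
Both functions are bounded. By anonymity, the scalar in (5) is $f(q_a)$ for $T=\{a\}$ and $w(q_a,q_b)$ for $T=\{a,b\}$, and $w$ is symmetric on $(0,1)^2$. Summing over $T$ gives, on $(0,1)^n$,
$$r_l(q)=\frac1n+\sum_af(q_a)\Big(\mathbf 1_{l=a}-\frac1n\Big)+\sum_{a<b}w(q_a,q_b)\Big(\mathbf 1_{l\in\{a,b\}}-\frac2n\Big),$$
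which is (1). By Step 3, $w$ vanishes on $(0,1)^2$ if there is a majority owner.

Finally, $f$ and $w$ are defined on the closed domains by finite combinations of values of $r$, so they inherit its regularity. The identity (1), the symmetry of $w$, and its vanishing in the majority case therefore extend to the endpoints, one coordinate at a time. ∎

**Proof of Lemma 4.** Suppose that a closed walk with $L$ edits has total gain $\Gamma>\varepsilon L$. Let $H$ be the group of permutations of $N$ that map blocks of $\mathcal P$ to blocks. By anonymity, each element of $H$ maps the walk to a closed walk with the same sequence of gains. The group acts transitively on $N$. So, over all these images together, each document is edited $|H|L/n$ times, with total gain $|H|\Gamma/n$.

Join the images by fixed connecting walks in $(0,1)^n$ to form one closed walk, going around each image $R$ times. As $R\to\infty$, the mean gain $\mu_i$ per edit of document $i$ tends to $\Gamma/L$. Fix $R$ such that $\mu_i>\varepsilon$ for all $i$.

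Let $\gamma_1,\gamma_2,\dots$ be the gains of the edits of document $i$ as this walk is repeated, and put $e_t=\sum_{u=1}^t(\gamma_u-\mu_i)$. This sequence is periodic, and only finitely many relevance values in $(0,1)$ occur. By Lemma 2, for large $\lambda$ we can realize the walk in the test game so that document $i$ has cost $\lambda/2+e_t$ after its $t$-th edit.

Each edit of document $i$ then raises its owner's utility by $\gamma_t-(e_t-e_{t-1})=\mu_i>\varepsilon$. This gives an infinite $\varepsilon$-better response dynamics, contradicting $(\mathcal P,\varepsilon)$-stability. ∎
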